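# A Short Convergence Proof for Adversarially Robust Kernelized SDU Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

SDU learning trains a classifier from similar pairs, dissimilar pairs and unlabeled points. Fan et al. (2024) proposed an adversarially trained kernel algorithm for this task, and their main theorem bounds its mean squared gradient by $\mathcal O(T^{-1/4})$ with explicit constants. We give a short proof of that inequality, constants included. It uses a one-step variance recursion and one descent inequality, applied both to the objective and to the regularizer. The application to the regularizer removes the need for a uniform bound on the iterates. We make explicit the hypotheses on which the original proof tacitly relies, and show by example that two of them cannot be dropped.

## 1 INTRODUCTION

It is often easier to learn whether two instances share a class than to obtain their labels. Similar-Dissimilar-Unlabeled (SDU) learning (Shimada et al., 2021) builds a classifier from such comparisons and from unlabeled data. Fan et al. (2024) added adversarial training in a reproducing kernel Hilbert space (RKHS). Their algorithm, QSG-ATSDU, draws three data points and fresh random features in each round. Their main result, Theorem 3, is a stationarity rate of $\mathcal O(T^{-1/4})$.

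Their analysis follows Dai et al. (2014) and Geng et al. (2019). It unrolls the iteration, bounds every kernel iterate $h_t$ by induction, and estimates four auxiliary quantities separately. However, the induction does not close: their Eq. (24) assumes one bound and concludes twice that bound. For a small damping coefficient $C$, the iterates can in fact have size of order $1/C$.

Our proof avoids this step. The algorithm starts at the minimizer of the regularizer, so the descent inequality for the regularizer has no initial gap. That single inequality gives all the control of the updates and gradients that is needed. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs.

| Task | Fan et al. (2024) | This paper |
|---|---|---|
| Random feature error | unrolled sum with product coefficients | one-step recursion |
| Uniform bound on $h_t$ | induction | not needed |
| Size of updates and gradients | two estimates built on that bound | descent inequality for the regularizer |
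| Sampling noise and bias | two further estimates | one Cauchy–Schwarz step |

Our contributions are the following.

1. We prove the inequality of Fan et al. with its printed constants, including the range $C<1$. The complete proof is Appendix B.
2. The original analysis treats $C$ as fixed. The same proof also covers a coefficient recomputed in every round, with an enlarged kernel constant.
3. We show that the printed statement is false without a damping condition and a Lipschitz condition on the derivative of the loss. The original proof uses both.

## 2 PRELIMINARY

### 2.1 Problem Setting of SDU Learning

Let $\pi_+\ne\pi_-$ be the class priors, and put $\pi_S=\pi_+^2+\pi_-^2$, $\pi_D=2\pi_+\pi_-$ and $e_c=1/(\pi_+-\pi_-)$. A sample consists of independent points $\widetilde x_S,\widetilde x_D,x_U$ from the similar, dissimilar and unlabeled distributions.

The kernel is $k(x,x')=\mathbb E_{\omega\sim p}\cos\omega^\top(x-x')$ for a probability density $p$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$. Fan et al. use the random Fourier features of Rahimi and Recht (2007),
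$$\varphi_\omega(x)=m^{-1/2}\big(\cos\omega_i^\top x,\ \sin\omega_i^\top x\big)_{i=1}^m,\qquad \omega_i\sim p .$$
Thus $k_\omega(x,x')=\varphi_\omega(x)^\top\varphi_\omega(x')$ satisfies
$$\mathbb E\,k_\omega=k,\qquad |k_\omega|\le1,\qquad k_\omega(x,x)=k(x,x)=1. \tag{1}$$

### 2.2 Objective of SDU Learning

Fix $\gamma\in[0,1]$. Each sample gives six triples $(x_j,y_j,w_j)$ of a point, a label and a deterministic weight:
$$\big(\widetilde x_S,\pm1,\pm e_c(1-\gamma)\pi_S\pi_\pm\big),\quad \big(\widetilde x_D,\mp1,\pm e_c\pi_D(\pi_\pm+\gamma\pi_\mp)\big),\quad \big(x_U,\pm1,\pm e_c\gamma\pi_\pm\big).$$
For a loss $\ell$, a parameter $\lambda>0$ and a perturbation radius $\epsilon'\ge0$, the objective in Eq. (9) of Fan et al. is
$$R(h)=\frac\lambda2\|h\|^2+\mathbb E\sum_j w_j\,\ell\big(h(x_j)-\epsilon'\|h\|,\,y_j\big). \tag{2}$$
The proof uses the weights only through
$$W=\sum_j|w_j|=G|e_c|,\qquad G=\pi_S(1-\gamma)+\pi_D(1+\gamma)+\gamma .$$

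## 3 QUADRUPLY STOCHASTIC GRADIENT ALGORITHM

### 3.1 Updating Rules

Round $t$ draws a sample $(x_{t,j})_j$ and features $\omega_t$, independently of each other and of the past. Write $\mathbb E_t$ for expectation given the rounds before $t$. For a function $u$, let
$$b_{t,j}(u)=w_j\,\ell'\big(u(x_{t,j})-s_t,\,y_j\big),$$
where $\ell'$ is the derivative in the first argument and the shift $s_t$ is determined by the earlier rounds. Starting from $f_1=h_1=0$, with step size $\eta>0$,
$$\begin{aligned}f_{t+1}&=(1-\eta C_t)f_t-\eta\sum_j b_{t,j}(f_t)\,k_{\omega_t}(x_{t,j},\cdot),\\ h_{t+1}&=(1-\eta C_t)h_t-\eta\sum_j b_{t,j}(f_t)\,k(x_{t,j},\cdot).\end{aligned} \tag{3}$$
The algorithm computes $f_t$. The convergence theorem concerns its companion $h_t\in\mathcal H$.

### 3.2 The Damping Coefficient

Fan et al. define the shift and the damping coefficient through $\|f\|_{\mathcal H}$, although $f_t$ need not lie in $\mathcal H$. We treat two precise versions.

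**(F) Fixed coefficient.** This is the setting of their theorem and proof. One number $C_t\equiv C$ appears in every round and in the final bound, and their Eq. (34) reads
$$\nabla R(h_t)=Ch_t+\mathbb E_t\sum_j b_{t,j}(h_t)\,k(x_{t,j},\cdot).$$
For $\epsilon'=0$ this is automatic, with $C=\lambda$ and $s_t=0$. For $\epsilon'>0$ it is a premise of their analysis, and we take it as part of (F). Put $\Phi_{t,j}=k(x_{t,j},\cdot)$.

**(R) Recomputed coefficient.** This version needs no such premise. Take the norm of $h_t$ in their formulas:
$$s_t=\epsilon'\|h_t\|,\qquad C_t=\lambda-\frac{\epsilon'}{\|h_t\|}\sum_j b_{t,j}(f_t).$$
Put $C=\lambda$ and $\Phi_{t,j}=k(x_{t,j},\cdot)-\epsilon'h_t/\|h_t\|$. Both fractions are read as $0$ when $h_t=0$.

In both versions $C=C_1$. Set $v_t=\sum_j b_{t,j}(f_t)\Phi_{t,j}$ and $\hat v_t=\sum_j b_{t,j}(h_t)\Phi_{t,j}$. Then
$$h_{t+1}=h_t-\eta g_t,\qquad g_t=Ch_t+v_t,\qquad \nabla R(h_t)=\mathbb E_t[Ch_t+\hat v_t]. \tag{4}$$
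In (R), the last identity is the chain rule for (2) under the assumptions below. It also holds at $h_t=0$, because $R$ is assumed differentiable and the contribution of the norm cancels in the limit of $[R(ru)-R(-ru)]/2r$ as $r\downarrow0$.

## 4 CONVERGENCE ANALYSIS

We list the assumptions and state the theorem here. The proof is in Appendix B.

**Assumption 1.** *(Kernel bound)* $k(x,x')\le\kappa$.

**Assumption 2.** *(Feature bound)* $|k_\omega(x,x')|\le\phi$.

**Assumption 3.** *(Derivative bound)* $|\ell'|\le M$.

**Assumption 4.** *(Lipschitz derivative)* $\ell'(\cdot,y)$ is $L$-Lipschitz.

**Assumption 5.** *(Lipschitz gradient)* $\nabla R$ is $\widetilde L$-Lipschitz on $\mathcal H$.

**Assumption 6.** *(Damping)* $0\le\eta C_t\le1$ almost surely, for all $t\le T$.

**Assumption 7.** *(Lower bound)* $R(h_t)\ge R_{\inf}$ for all $t$.

Two items differ from the list printed by Fan et al., and in both cases we state what their proof uses. Their Assumption 4 names $\ell$, but their Eq. (31) applies it to $\ell'$. Their Assumption 6 is a spectral condition, which we do not need, while their Eq. (24) uses $0\le1-\eta C\le1$. Appendix C shows that the theorem fails if either change is undone.

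**Theorem 1.** *(Convergence in expectation; Theorem 3 of Fan et al.) Let $\eta=\theta/T^{3/4}$ with $0<\theta\le1$, and let Assumptions 1–7 hold. In version (F),*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla R(h_t)\|^2\Big]\le\frac{R(h_1)-R_{\inf}}{\theta T^{1/4}}+\frac{\widetilde L\theta}{2T^{3/4}}G_1+\frac{\theta}{T^{1/4}}G_2, \tag{5}$$
*where*
$$G_1=(1+C)^2G^2e_c^2M^2\kappa,\qquad G_2=(1+C)G^3|e_c|^3M^2L\kappa(\sqrt\kappa+\sqrt\phi).$$
*In version (R), the same inequality holds with $(\sqrt\kappa+\epsilon')^2$ in place of $\kappa$.*

**Remark 1.** The proof gives smaller constants. In $G_1$, the factor $(1+C)^2$ improves to $(1+\eta C)^2$. In $G_2$, the factor $(1+C)(\sqrt\kappa+\sqrt\phi)$ improves to $\sqrt2$.

**Remark 2.** When $\epsilon'>0$, Assumptions 5 and 6 are real restrictions. We do not claim that they hold for every smooth loss.

## 5 CONCLUSION

The convergence theorem for QSG-ATSDU follows from a variance recursion and two uses of the descent inequality. No uniform bound on the iterates is required, and the six terms of the SDU risk enter only through their total absolute weight.

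# Supplementary Material

Part A discusses earlier work, Part B proves Theorem 1, and Part C gives the two counterexamples. Part B does not depend on Part C.

## A RELATED WORK

### A.1 Doubly Stochastic Kernel Methods

The companion sequence $h_t$ and the martingale structure of $f_t-h_t$ are due to Dai et al. (2014). Lemma 1 below is a one-step form of their estimate. Geng et al. (2019) extended the method to a non-convex objective with unit regularization, obtaining the rate $T^{-1/4}$ with the step size used here. Their analysis and that of Fan et al. (2024) are the closest to ours.

Wu et al. (2021) studied convex adversarial kernel SVMs and stated an $\mathcal O(\eta)$ bound on the squared feature error for constant steps. Shi et al. (2021) report a faster stationarity rate for similar-unlabeled classification. We have not examined their proof, and we claim no priority for any rate.

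### A.2 Non-convex Stochastic Optimization

Lemma 2 is the standard telescoped descent inequality, as in Ghadimi and Lan (2013). Ajalloeian and Stich (2020) give a general theorem for biased gradients. It does not yield (5) directly, since it assumes a bound on the bias, needs $\eta\le1/\widetilde L$, and doubles the leading term.

Telescoping a squared norm is also a familiar device. For example, Li and Arora (2019) relate mean squared updates to mean squared iterates under weight decay for scale-invariant losses. Our contribution is to use this device in place of the iterate bound.

## B CONVERGENCE ANALYSIS

Let $\rho=\sqrt\kappa$ in version (F) and $\rho=\sqrt\kappa+\epsilon'$ in version (R), and put $V=\rho WM$. Then $\|\Phi_{t,j}\|\le\rho$, and so $\|v_t\|,\|\hat v_t\|\le V$. For random sequences in $\mathcal H$, define
$$\langle a,b\rangle_T=\frac1T\sum_{t=1}^T\mathbb E\langle a_t,b_t\rangle,\qquad \|a\|_T^2=\langle a,a\rangle_T .$$
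All such norms below are finite, because by (4) each $h_t$ is a fixed linear combination of $v_1,\dots,v_{t-1}$.

**Lemma 1.** $\|\hat v-v\|_T\le\eta LWV\sqrt{T/2}$.

### B.1 Proof of Lemma 1

*Proof.* Let $z_t=f_t-h_t$ and fix $x$. By (3),
$$z_{t+1}(x)=(1-\eta C_t)z_t(x)-\eta\sum_j b_{t,j}(f_t)\,(k_{\omega_t}-k)(x_{t,j},x).$$
Condition on the past and on the sample of round $t$, so that only $\omega_t$ is random. By (1), the sum is the centered version of a variable bounded by $WM$. Its mean is therefore zero and its variance is at most $W^2M^2$. Hence
$$\mathbb E\,z_{t+1}(x)^2\le\mathbb E\big[(1-\eta C_t)^2z_t(x)^2\big]+\eta^2W^2M^2. \tag{6}$$
With Assumption 6 and $z_1=0$, this gives $\mathbb E\,z_t(x)^2\le(t-1)\eta^2W^2M^2$. The same bound holds at $x=x_{t,j}$, which is independent of $z_t$.

By Assumption 4, $\|\hat v_t-v_t\|\le\rho L\sum_j|w_j|\,|z_t(x_{t,j})|$. The triangle inequality in $L^2$ then gives $\mathbb E\|\hat v_t-v_t\|^2\le(t-1)(\eta LWV)^2$. Average over $t$. □

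**Lemma 2.** *If $F:\mathcal H\to\mathbb R$ has a $\Lambda$-Lipschitz gradient and $F(h_{T+1})\ge F_{\inf}$, then*
$$\langle\nabla F(h),g\rangle_T\le\frac{F(0)-F_{\inf}}{\eta T}+\frac{\Lambda\eta}2\|g\|_T^2 .$$

### B.2 Proof of Lemma 2

*Proof.* Since $h_{t+1}=h_t-\eta g_t$,
$$F(h_{t+1})-F(h_t)+\eta\langle\nabla F(h_t),g_t\rangle=\int_0^\eta\langle\nabla F(h_t)-\nabla F(h_t-rg_t),g_t\rangle\,dr\le\frac{\Lambda\eta^2}2\|g_t\|^2 .$$
Sum over $t$, take expectations and divide by $\eta T$. □

### B.3 Proof of Theorem 1

*Proof.* First apply Lemma 2 to $F=\frac C2\|\cdot\|^2$, for which $F(0)=F_{\inf}=0$. This gives $\langle Ch,g\rangle_T\le\frac{\eta C}2\|g\|_T^2$. Since $v=g-Ch$ and $\eta C\le1$, it follows that
$$\|Ch\|_T^2=\|v\|_T^2+2\langle Ch,g\rangle_T-\|g\|_T^2\le V^2,\qquad \Big(1-\frac{\eta C}2\Big)\|g\|_T^2\le\langle v,g\rangle_T\le V\|g\|_T .$$
As $(1-a/2)^{-1}\le1+a$ on $[0,1]$, the second inequality gives $\|g\|_T\le(1+\eta C)V$.

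Now let $d_t=\nabla R(h_t)$. By (4), $d_t$ is the conditional mean of $Ch_t+\hat v_t=g_t+(\hat v_t-v_t)$. Therefore $\|d\|_T\le\|Ch\|_T+\|\hat v\|_T\le2V$, and
$$\|d\|_T^2=\langle d,g\rangle_T+\langle d,\hat v-v\rangle_T . \tag{7}$$
Bound the first term by Lemma 2 with $F=R$, and the second by Cauchy–Schwarz and Lemma 1:
$$\|d\|_T^2\le\frac{R(h_1)-R_{\inf}}{\eta T}+\frac{\widetilde L\eta}2(1+\eta C)^2V^2+\sqrt{2T}\,\eta\,LWV^2 .$$
Finally, substitute $\eta=\theta T^{-3/4}\le1$, $W=G|e_c|$ and $V=\rho WM$. By (1) we have $\kappa,\phi\ge1$, so $\sqrt2\le(1+C)(\rho+\sqrt\phi)$. This proves (5) with $\rho^2$ in the role of $\kappa$, which is the claim in both versions. □

**Remark 3.** Suppose also that $C_t\ge c>0$. Then (6) gives $\mathbb E\,z_t(x)^2\le\eta W^2M^2/c$, and so $\|\hat v-v\|_T^2\le\eta(LWV)^2/c$. As is usual for biased gradients, bound the last term of (7) by $\frac12\|d\|_T^2+\frac12\|\hat v-v\|_T^2$. For every step size allowed by Assumption 6, this yields
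$$\|d\|_T^2\le\frac{2(R(h_1)-R_{\inf})}{\eta T}+\eta V^2\Big(4\widetilde L+\frac{L^2W^2}{c}\Big).$$
For $\eta$ of order $T^{-1/2}$, the right side is $\mathcal O(T^{-1/2})$.

## C NECESSITY OF THE TWO CORRECTIONS

Both examples use one instance. Take $\epsilon'=0$, so that (F) and (R) coincide, $C=\lambda$, and the spectral condition of Fan et al. is vacuous. Take $\gamma=\theta=1$, $\pi_+=0.7$, a Gaussian kernel, $m=1$ and $\kappa=\phi=1$. Let both classes be uniform on two points $a\ne b$.

Define $\psi$ by $\psi(0)=1$ and $\psi'(u)=\max(-1,\min(u,1))$, and put
$$\ell(u,+1)=\psi(u)-\pi_-u,\qquad \ell(u,-1)=\psi(u)+\pi_+u .$$
This loss is nonnegative and $|\ell'|<M=2$. With $q=\pi_De_c$, the sampled loss in (2) equals $\psi(h(x_U))+q\,[h(\widetilde x_D)-h(x_U)]$. Hence
$$R(h)=\tfrac\lambda2\|h\|^2+P(h),\qquad P(u)=\tfrac12\big[\psi(u(a))+\psi(u(b))\big].$$
We may take $\widetilde L=\lambda+1$ and $R_{\inf}=R(0)$, so the first term on the right of (5) vanishes.

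### C.1 The Damping Condition

Let $T=3$ and $\lambda\to\infty$. With probability $1/2$,
$$h_2=\pm\eta q\,\big(k(a,\cdot)-k(b,\cdot)\big)\ne0,\qquad \nabla R(h_3)=-\eta\lambda^2h_2+\mathcal O(\lambda).$$
The left side of (5) is then of order $\lambda^4$, while the right side is $\mathcal O(\lambda^3)$. So (5) fails without Assumption 6.

### C.2 The Lipschitz Condition

We first show that the $G_1$ term alone does not bound the left side of (5). Set $\lambda=0$ for the moment and let $T\to\infty$. Write $\tau(z)=\min(z^2,1)$ and
$$N(u)=\tfrac14\big\|\psi'(u(a))\,k(a,\cdot)+\psi'(u(b))\,k(b,\cdot)\big\|^2 .$$
Then $N(h_t)=\|\nabla R(h_t)\|^2$. The Gram matrix of $\{a,b\}$ is positive definite, so $N(u)\ge c_1\tau(u(a))$ for some $c_1>0$.

Since $\psi'$ is 1-Lipschitz, $\mathbb E_tP(f_{t+1})\le P(f_t)-\eta N(f_t)+\mathcal O(\eta^2)$. As $f_1=0$ minimizes $P$, summing gives
$$\frac1T\sum_{t=1}^T\mathbb E\,\tau(f_t(a))=\mathcal O(\eta)=\mathcal O(T^{-3/4}).$$

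The sequence $Z_t=f_t(a)-h_t(a)$ is a martingale with increments bounded by $B\eta$, for a constant $B$. On the event $\{\widetilde x_D=b,\ x_U=a\}$, the increment is $-\eta q\,[\cos\omega_t^\top(a-b)-k(a,b)]$, which has positive variance. Hence $\mathbb EZ_t^2\ge c_2\eta^2(t-1)$ for some $c_2>0$. Integrating the Azuma–Hoeffding bound $\Pr(|Z_t|\ge r)\le2e^{-r^2/(2TB^2\eta^2)}$ gives $\mathbb EZ_t^4=\mathcal O(\eta^4T^2)=\mathcal O(T^{-1})$. Now
$$Z_t^2-Z_t^4\le\tau(Z_t)\le2\tau(f_t(a))+2\tau(h_t(a)).$$
Taking expectations and averaging, the left side of (5) is at least $c_3T^{-1/2}$ for some $c_3>0$ and all large $T$. It therefore eventually exceeds the $G_1$ term, which is $\mathcal O(T^{-3/4})$. Fix such a $T$. By continuity, the strict inequality persists for some $\lambda\in(0,1]$, and Assumption 6 holds for this $\lambda$.

Now replace $\ell(u,y)$ by $r^2\ell(u/r,y)$, where $r>0$. The iterates and gradients are multiplied by $r$, the constant $\widetilde L$ is unchanged, and $M=2r$. The left side of (5) and $G_1$ are thus both multiplied by $r^2$. The new loss is $2r$-Lipschitz. If $L$ denoted a Lipschitz constant of the loss itself, we could take $L=2r$, making $G_2=\mathcal O(r^3)$, and (5) would fail for small $r$. So Assumption 4 must refer to $\ell'$. □
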